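# Dimension-free complexity of proximal Dantzig–Wolfe decomposition for variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of iterations of the Dantzig–Wolfe method for variational inequalities when all columns are kept and the subproblems carry a fixed proximal term and are solved exactly. Suppose that the operator is maximal monotone, that only a cocoercive part of it is frozen in the subproblems, and that coupling constraints are absent or are affine and penalized. Then, in every dimension, some step is at most $\varepsilon$ times the initial distance to a solution within $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ iterations. We also show that $\exp(\Omega(\varepsilon^{-2}))$ iterations can be necessary. Thus, in the worst case, the master problem slows down the proximal point method by one exponential, and not more. On bounded sets, a dimension-free bound with a larger power of $1/\varepsilon$ holds for a fixed number of exact coupling constraints with bounded multipliers. It also covers operators that become monotone once finitely many aggregates are fixed. No dimension-free bound exists if a skew-symmetric linear operator is frozen, or if a fixed relative error is allowed in the subproblems. The upper bounds are obtained by controlling the Gaussian width of the set of columns.

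**Keywords** variational inequality · Dantzig–Wolfe decomposition · proximal point method · iteration complexity · Gaussian width.

**Mathematics Subject Classification** 90C33 · 49M27 · 47H05 · 65K15.

## 1 Introduction

Let $S_g\subset\mathbb R^n$ be closed and convex, let $h:\mathbb R^n\to\mathbb R^q$ be convex and continuously differentiable, and put $S_h=\{x:h(x)\le0\}$. Given $F:\mathbb R^n\rightrightarrows\mathbb R^n$, the problem $\mathrm{VI}(F,S_h\cap S_g)$ asks for

$$\bar x\in S_h\cap S_g\ \text{ and }\ \bar w\in F(\bar x)\quad\text{with}\quad\langle\bar w,x-\bar x\rangle\ge0\ \text{ for all }x\in S_h\cap S_g. \tag{1}$$

Typically $S_g$ is a product of many sets, which the $h$-constraints couple.

The Dantzig–Wolfe principle [7] alternates between two problems. The *subproblem* is posed over $S_g$ alone and produces a point called a *column*. The *master problem* is (1) with $S_g$ replaced by the convex hull of the columns. For variational inequalities, the approach goes back to simplicial decomposition [16] and to Fuller and Chung [10,6]. Luna, Sagastizábal and Solodov [17] gave it a general form that admits set-valued or nonmonotone operators, approximations of the data, and a proximal term centered at the master solution. An extension to quasi-variational inequalities is in [15].

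Decomposition is meant for large $n$, so it is important to know whether the number of iterations can be bounded independently of $n$. The convergence proof in [17] extracts convergent subsequences, and it does not answer this question. In smooth convex optimization, rates follow from the decrease of the objective function [14]. A general monotone operator provides no such function. Moreover, the master solution can move far away from the last column, which invalidates the usual analysis of the proximal point method [5].

Related results concern other methods or stronger assumptions. Frank–Wolfe iterations for variational inequalities, which have no master problem, are studied in [13,12]. Galerkin solutions on nested subspaces admit dimension-free estimates for strongly monotone Lipschitz operators [9]. For zero-sum games, the double oracle method can be exponentially slow [20], while a variant of it has a bound exponential in a combinatorial dimension of the game [2]. We know of no earlier dimension-free bound for the method of [17] with a general maximal monotone operator.

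We consider that method with a fixed proximal term and exact solves, keeping all columns and adding no others. Progress is measured by the *step* from the master solution to the next column, which bounds an optimality residual. The results are the following.

1. Let $F$ be maximal monotone, with at most a cocoercive part frozen in the subproblems. Let coupling constraints be absent, or affine and penalized with a fixed parameter. If the starting point is within distance $D$ of a solution, a step of length at most $\varepsilon D$ occurs within $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ iterations (Theorem 1).
2. There are problems of this kind, with uniquely determined iterates, that need $\exp(\Omega(\varepsilon^{-2}))$ iterations (Theorem 3). The operators are set-valued, and the dimension grows with $1/\varepsilon$. For comparison, the proximal point method needs $O(\varepsilon^{-2})$ iterations.
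3. Let $S_g$ have diameter at most $D$, and let there be $q$ exact coupling constraints. The operator may be nonmonotone through a Lipschitz dependence on $p$ aggregates. If multipliers and aggregates stay bounded, the logarithm of the number of iterations is of order $(1+p+q)\varepsilon^{-10}$ at most, up to a logarithmic factor (Theorem 2). We do not claim that this exponent is sharp.
4. Freezing a skew-symmetric linear operator, as the Jacobi approximation does in a bilinear game, rules out any dimension-free bound, whatever the proximal parameter. So does the relative-error rule of [17] (Theorem 4).

The upper bounds rest on the Gaussian width of the set of columns. Forming convex combinations leaves the width unchanged, and applying a nonexpansive map does not increase it. The master solutions are well separated and lie in the hull of the columns, so a bound on the width limits their number. The same two invariance properties underlie Darbo's use of measures of noncompactness [8], and their analogues give complexity estimates for neural networks [11]. The additional point here is that the width grows only like the square root of the logarithm of the "age" of the columns, however many columns there are.

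Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 gives the worst-case examples.

We write $\mathcal N_S$ for the normal cone of $S$ and $\operatorname{conv}$ for the convex hull. A map $C$ is $\beta$-cocoercive if $\langle C(x)-C(x'),x-x'\rangle\ge\beta\|C(x)-C(x')\|^2$ for all $x,x'$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line.

## 2 The algorithmic framework

We assume that

$$F(x)=A(x)+C(x)+E(x,\sigma(x)), \tag{2}$$

where the three terms have the following properties.

- The operator $A$ is maximal monotone, and $S_g\subset\operatorname{int}(\operatorname{dom}A)$.
- The map $C:\mathbb R^n\to\mathbb R^n$ is $\beta$-cocoercive, with $\beta>0$.
- The maps $\sigma:\mathbb R^n\to\mathbb R^p$ and $E:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ are continuous, and $E(\cdot,s)$ is monotone for each $s\in\sigma(S_g)$.

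For $\pi=(s,\mu)\in\sigma(S_g)\times\mathbb R^q_+$, put
$$\Phi(x,\pi)=E(x,s)+[h'(x)]^\top\mu .$$
This map is monotone in $x$. We assume that, for some $\Lambda\ge0$,

$$\|\Phi(x,\pi)-\Phi(x,\pi')\|\le\Lambda\|\pi-\pi'\|\quad\text{for all }x\in S_g\text{ and all such }\pi,\pi'. \tag{3}$$

By $p=0$ we mean that $E$ is absent, and by $q=0$ that $S_h=\mathbb R^n$.

**Algorithm 1 (Proximal Dantzig–Wolfe Decomposition)**

1. Choose $\gamma\in(0,\beta]$ and $y^0\in S_g\cap S_h$, with $h(y^0)<0$ unless $h$ is affine. Set $k:=0$.
2. **The Master Problem:** Let $X^k=\{y^0,\dots,y^k\}$. Find a solution $x^k$ of $\mathrm{VI}(F,S_h\cap\operatorname{conv}X^k)$ and a multiplier $\mu^k$ of the $h$-constraint. Put $\pi^k=(\sigma(x^k),\mu^k)$.
3. **The Subproblem:** Find the solution $y^{k+1}$ of $\mathrm{VI}(\hat F^k,S_g)$, where
$$\hat F^k(x)=A(x)+C(x^k)+\Phi(x,\pi^k)+(x-x^k)/\gamma .$$
Put $d^k=x^k-y^{k+1}$.
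4. Set $k:=k+1$ and return to Step 2.

This is an instance of [17, Algorithm 1] with $Q_k=I/\gamma$. Our $x^k$ and $y^k$ are denoted there by $x_M^k$ and $x_S^k$.

The subproblem has a unique solution, because $\hat F^k+\mathcal N_{S_g}$ is maximal monotone [19] and strongly monotone. The master problem is solvable by Kakutani's theorem, since on $S_g$ the map $F$ is upper semicontinuous with nonempty compact convex values. The choice of $y^0$ ensures that multipliers exist. Hence, as in [17, Proposition 1], there is $a^k\in A(x^k)$ such that

$$\langle a^k+C(x^k)+\Phi(x^k,\pi^k),\,y-x^k\rangle\ge0\quad\text{for all }y\in\operatorname{conv}X^k. \tag{4}$$

If the master problem has several solutions or multipliers, any of them may be used.

### 2.1 Approximating the data in the subproblems

The subproblem retains $A$ and freezes $C$ and the aggregates $\sigma$. It splits into blocks whenever $S_g$, $A$, $E(\cdot,s)$ and $h$ are block-separable. Taking $F=A$ gives the exact approximation of [17], in which case $\gamma>0$ is arbitrary. Taking $F=C$ gives the constant approximation.

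The last term in (2) allows $F$ to be nonmonotone. For example, in the electricity market game of [17, Section 4], the operator of producer $i$ is its marginal cost minus $(P(s)+P'(s)s_i)\mathbf 1$. Here $s_i$ is the producer's output, $s$ is the total output, and $P$ is the price function. For fixed $s$ this operator is monotone, because $P'(s)\le0$. Thus (2) holds with $p=1$, for any number of plants.

### 2.2 Stopping condition

We stop when $\|d^k\|$ is small. To justify this, let $\sigma$ be $L_\sigma$-Lipschitz and write $x=x^k$, $y=y^{k+1}$. The vector
$$v=d^k/\gamma+C(y)-C(x)+E(y,\sigma(y))-E(y,\sigma(x))$$
satisfies

$$v\in F(y)+[h'(y)]^\top\mu^k+\mathcal N_{S_g}(y),\qquad\|v\|\le(2/\gamma+\Lambda L_\sigma)\|d^k\|. \tag{5}$$

In addition, $0\le\mu^k\perp h(x)\le0$, and (3) gives $\|h(y)-h(x)\|\le\Lambda\|d^k\|$. Hence $(y,\mu^k)$ satisfies the optimality conditions of (1) up to an error proportional to $\|d^k\|$.

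### 2.3 Relaxing the constraints in the master problem

Let $p=0$ and $h(x)=Bx-b$. Consider the relaxed master problem of [17, Algorithm 2] with a fixed parameter $\zeta>0$. Its multiplier is $\mu^k=\zeta\max\{0,h(x^k)\}$. The resulting method is Algorithm 1 with $q=0$, applied to the penalized problem in which $C$ is replaced by
$$C(x)+\zeta B^\top\max\{0,Bx-b\}.$$
This map is cocoercive with constant $(1/\beta+\zeta\|B\|^2)^{-1}$. Theorem 1 below therefore applies to the penalized problem, for any number of coupling constraints, when $\gamma$ does not exceed this constant.

## 3 Complexity analysis

We begin with the inequalities that relate different iterations. Put $\delta_{jm}=\gamma\Lambda\|\pi^j-\pi^m\|$, with $\delta_{jm}=0$ when $p=q=0$.

**Proposition 1** *The iterates of Algorithm 1 have the following properties.*

1. *For all $j$ and $m$,*
$$\|y^{j+1}-y^{m+1}\|^2+\tfrac12\|d^j-d^m\|^2\le\|x^j-x^m\|^2+2\delta_{jm}\|y^{j+1}-y^{m+1}\|. \tag{6}$$
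2. *For $j<m$,*
$$\langle d^j,x^j-x^m\rangle\ge\tfrac34\|d^j\|^2-\delta_{jm}\|y^{j+1}-x^m\|. \tag{7}$$
3. *If $p=q=0$ and $\bar x$ solves (1), then*
$$\|y^{j+1}-\bar x\|^2\le\|x^j-\bar x\|^2-\tfrac12\|d^j\|^2. \tag{8}$$

*Proof* Since $\gamma\le\beta$, for all $x,x',d$ we have

$$\gamma\langle C(x)-C(x'),x-x'-d\rangle\ge\gamma\beta\|C(x)-C(x')\|^2-\gamma\|C(x)-C(x')\|\,\|d\|\ge-\tfrac14\|d\|^2. \tag{9}$$

The operator $T_j=A+\Phi(\cdot,\pi^j)+\mathcal N_{S_g}$ is monotone, and the subproblem gives
$$u^j:=d^j/\gamma-C(x^j)\in T_j(y^{j+1}).$$

By (3), $T_j(y^{m+1})$ contains a vector within distance $\delta_{jm}/\gamma$ of $u^m$. Put $z=y^{j+1}-y^{m+1}=(x^j-x^m)-(d^j-d^m)$. Monotonicity and (9) yield
$$\langle d^j-d^m,z\rangle\ge\gamma\langle C(x^j)-C(x^m),z\rangle-\delta_{jm}\|z\|\ge-\tfrac14\|d^j-d^m\|^2-\delta_{jm}\|z\|.$$
Expanding $\|x^j-x^m\|^2=\|z+(d^j-d^m)\|^2$ proves (6).

Now let $j<m$ and put $z=y^{j+1}-x^m=(x^j-x^m)-d^j$. We have $a^m+\Phi(x^m,\pi^j)\in T_j(x^m)$ and $y^{j+1}\in X^m$. Monotonicity, (3) and (4) give
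$$\langle u^j,z\rangle\ge\langle a^m+\Phi(x^m,\pi^j),z\rangle\ge-\langle C(x^m),z\rangle-\delta_{jm}\|z\|/\gamma .$$
By (9), it follows that $\langle d^j,z\rangle\ge-\frac14\|d^j\|^2-\delta_{jm}\|z\|$. This is (7).

Finally, when $p=q=0$, a solution $\bar x$ satisfies an inequality of the form (4) on all of $S_g$. The preceding argument then gives $\langle d^j,x^j-\bar x\rangle\ge\frac34\|d^j\|^2$. Expanding $\|x^j-\bar x-d^j\|^2$ proves (8). □

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. The *Gaussian width* of a compact set $Y$ is
$$W(Y)=\mathbb E\max_{y\in Y}\langle\xi,y\rangle .$$
It is invariant under translations, and $W(\operatorname{conv}Y)=W(Y)$. We use three classical facts.

**(G1)** (Sudakov–Fernique inequality [1, Theorem 2.2.3].) Let $a_i,b_i$ be finitely many vectors with $\|a_i-a_j\|\le\|b_i-b_j\|$ for all $i,j$. Then, for any real numbers $t_i$,
$$\mathbb E\max_i(\langle\xi,a_i\rangle+t_i)\le\mathbb E\max_i(\langle\xi,b_i\rangle+t_i).$$

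**(G2)** (Concentration [4, Chapters 2 and 5].) If $Z$ is a 1-Lipschitz function of $\xi$, then for $t\ge0$ each of the events $Z\ge\mathbb EZ+t$ and $Z\le\mathbb EZ-t$ has probability at most $e^{-t^2/2}$. For $K$ such functions,
$$\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+\sqrt{2\log K}.$$

**(G3)** (Sudakov minoration [4, Chapter 13].) If $Y$ contains $N$ points at mutual distances at least $\delta$, then $W(Y)\ge c\,\delta\sqrt{\log N}$.

The next statement is the main estimate. Its bound depends neither on the dimension nor on the number of points.

**Proposition 2** *Let $y^0,\dots,y^N$ and $x^0,\dots,x^{N-1}$ be points such that $x^k=\sum_{i\le k}\alpha_{ki}y^i$ is a convex combination for each $k$, and*
$$\|y^{j+1}-y^{m+1}\|\le\|x^j-x^m\|\quad\text{for all }j,m<N.$$
*Define the age $\tau_k$ of $y^k$ by*

$$\tau_0=0,\qquad\tau_{k+1}=1+\sum_{i\le k}\alpha_{ki}\tau_i. \tag{10}$$

*If $\tau\ge1$, and if $\tau_k\le\tau$ and $\|y^k-y^0\|\le D$ for all $k$, then*
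$$W(\{y^0,\dots,y^N\})\le D\big(3+\sqrt{2\log(2\tau)}\big).$$

*Proof* We may assume that $N\ge1$, $y^0=0$ and $D=1$. Consider the 1-Lipschitz function
$$Z=\max_{1\le k\le N}\big(\langle\xi,y^k\rangle-\tau_k/\tau\big),$$
and write $Z_\pm=\max\{\pm Z,0\}$. By (10),
$$\langle\xi,x^k\rangle-\frac{\tau_{k+1}}\tau=\sum_{i\le k}\alpha_{ki}\Big(\langle\xi,y^i\rangle-\frac{\tau_i}\tau\Big)-\frac1\tau\le Z_+-\frac1\tau ,$$
since the bracket vanishes for $i=0$.

Apply (G1) with $a_k=y^{k+1}$, $b_k=x^k$ and $t_k=-\tau_{k+1}/\tau$. This gives $\mathbb EZ\le\mathbb EZ_+-1/\tau$, that is,
$$\mathbb EZ_-\ge1/\tau .$$

Let $m=\mathbb EZ$. If $m\ge0$, then (G2) implies
$$\frac1\tau\le\mathbb EZ_-\le\int_0^\infty e^{-(m+t)^2/2}\,dt\le\sqrt{\pi/2}\;e^{-m^2/2}.$$
Hence $m\le\sqrt{2\log(2\tau)}$, and this bound is trivial if $m<0$. Also by (G2),
$$\mathbb EZ_+\le\max\{m,0\}+\mathbb E\max\{Z-m,0\}\le\sqrt{2\log(2\tau)}+\sqrt{\pi/2}.$$
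The claim follows, because $\max_{0\le k\le N}\langle\xi,y^k\rangle\le Z_++1$. □

We can now prove the first complexity bound.

**Theorem 1** *Let $p=q=0$, and let (1) have a solution $\bar x$ with $\|y^0-\bar x\|\le D$, where $D>0$. Then, for every $\varepsilon\in(0,1/2]$, Algorithm 1 generates a step with $\|d^k\|\le\varepsilon D$ for some*
$$k\le\exp\big(c_1\varepsilon^{-2}\log(1/\varepsilon)\big).$$

*Proof* Suppose that $\|d^k\|>\varepsilon D$ for $k=0,\dots,N-1$. Write each $x^k$ as a convex combination of $X^k$, and define the ages by (10). By (8), convexity of the squared norm, and induction,
$$\|y^k-\bar x\|^2+\tfrac12\varepsilon^2D^2\tau_k\le D^2,\qquad k=0,\dots,N.$$
Thus $\tau_k\le2/\varepsilon^2$ and $\|y^k-y^0\|\le2D$. In view of (6), Proposition 2 applies and gives
$$W(\operatorname{conv}X^N)\le2D\big(3+\sqrt{2\log(4/\varepsilon^2)}\big).$$

By (7), the points $x^0,\dots,x^{N-1}\in\operatorname{conv}X^N$ are at mutual distances at least $3\varepsilon D/4$. Now (G3) yields $\log N\le c_1\varepsilon^{-2}\log(1/\varepsilon)$. □

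The theorem requires no bound on $S_g$ or on $A$. In terms of a rate, it says that
$$\min_{j\le k}\|d^j\|\le cD\sqrt{\frac{\log\log k}{\log k}}\qquad\text{for }k\ge16.$$

When the parameters $\pi^k$ vary, inequality (8) can fail, and it no longer bounds the ages. Instead, we split the iterations into a limited number of classes, on each of which the subproblem acts as a strict contraction.

**Theorem 2** *Let $S_g$ have diameter at most $D>0$, and suppose that $\|\pi^k\|\le R$ for all $k$. Put $\rho=\gamma\Lambda R/D$. Then, for every $\varepsilon\in(0,1/2]$, Algorithm 1 generates a step with $\|d^k\|\le\varepsilon D$ for some*
$$k\le\exp\Big(c_2(1+p+q)\,\varepsilon^{-10}\log\frac{2+\rho}\varepsilon\Big).$$

*Proof* Dividing the iterates and the numbers $\delta_{jm}$ by $D$, we may assume that $D=1$. Suppose that $\|d^k\|>\varepsilon$ for $k=0,\dots,N-1$, and put $\eta=\varepsilon^2/8$.

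Cover the ball of radius $R$ in $\mathbb R^{p+q}$ by small balls. This splits the indices $k<N$ into at most $(1+32\rho/\eta^2)^{p+q}$ groups, with $\delta_{jm}\le\eta^2/8$ inside each group. For $j<m$ in one group, (7) gives

$$\langle d^j,x^j-x^m\rangle\ge\tfrac12\|d^j\|^2\ge\tfrac12\varepsilon^2,\qquad\|x^j-x^m\|\ge\varepsilon/2. \tag{11}$$

Call two indices of a group *close* if their steps differ by less than $\eta$ in norm. Let $j_1<\dots<j_r$ be the indices close to a given $i$, including $i$ itself. By (11),
$$\langle d^i,x^{j_l}-x^{j_{l+1}}\rangle\ge\varepsilon^2/2-\eta\ge\varepsilon^2/4 .$$
Summing over $l$ shows that $r\le1+4/\varepsilon^2$. Greedy coloring therefore splits each group into at most $1+4/\varepsilon^2$ classes, none of which contains two distinct close indices. The total number $K$ of classes satisfies

$$\log(K+1)\le c\,(1+p+q)\log\frac{2+\rho}\varepsilon. \tag{12}$$

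For distinct $j,m$ in one class, (6) and $\|x^j-x^m\|\le1$ imply
$$\|y^{j+1}-y^{m+1}\|^2\le\|x^j-x^m\|^2-\eta^2/4\le(1-\eta^2/8)^2\|x^j-x^m\|^2 .$$

Let $w=W(X^N)$. For each class $I$, the function $Z_I=\max_{k\in I}\langle\xi,y^{k+1}-y^0\rangle$ is 1-Lipschitz. By (G1),
$$\mathbb EZ_I\le(1-\eta^2/8)\,W(\{x^k:k\in I\})\le(1-\eta^2/8)\,w .$$
Apply (G2) to these $K$ functions together with the zero function. We obtain
$$w\le(1-\eta^2/8)\,w+\sqrt{2\log(K+1)},$$
so that $w\le512\,\varepsilon^{-4}\sqrt{2\log(K+1)}$.

By (11) and (G3), each class satisfies $\log|I|\le c\,w^2/\varepsilon^2$. Consequently $\log N\le c\,\varepsilon^{-10}\log(K+1)$, and (12) completes the proof. □

A bound $R$ exists whenever $S_g$ is bounded and $h(y^0)\le-\nu\mathbf 1$ for some $\nu>0$. Indeed, taking $y=y^0$ in (4) and using convexity of $h$ and complementarity gives
$$\nu\|\mu^k\|_1\le D\sup\{\|w\|:w\in F(S_g)\}.$$

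**Remark 1** Both proofs involve finitely many vectors at a time, so Theorems 1 and 2 hold for any run of Algorithm 1 in a real Hilbert space. In the setting of Theorem 1, the columns are bounded by (8). Either some step vanishes, or a subsequence of steps tends to zero in norm. By (5) and the weak–strong closedness of maximal monotone graphs, every weak accumulation point of the corresponding columns solves (1).

## 4 Worst-case examples

Throughout this section $p=q=0$. We first show that the exponential in Theorem 1 is unavoidable, and then that its assumptions on the subproblems are needed.

### 4.1 Prescribing a run of the algorithm

The following statement reduces the construction of examples to two families of inequalities.

**Proposition 3** *Let $y^0,\dots,y^N$ and $x^0,\dots,x^{N-1}$ satisfy $x^k\in\operatorname{conv}\{y^0,\dots,y^k\}$, and put $d^k=x^k-y^{k+1}$. Suppose that, for all $j<m<N$,*

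$$\langle d^j-d^m,y^{j+1}-y^{m+1}\rangle>0, \tag{13}$$

$$\langle d^j,y^{j+1}-x^m\rangle>0,\quad\text{unless }m=j+1\text{ and }x^m=y^m. \tag{14}$$

*Then, after an arbitrarily small perturbation in a larger space, these points are the uniquely determined iterates of Algorithm 1 with $\gamma=1$ and $F=A$. Here $A$ is a maximal and strongly monotone operator with full domain, and $S_g$ is any closed convex set containing the perturbed points.*

*Proof* Write $x^k=\sum_{i\le k}\alpha_{ki}y^i$ as a convex combination, with $\alpha_{kk}=1$ whenever $x^k=y^k$. Let $b^0,\dots,b^N$ be new orthonormal directions, and let $t>0$ be small. Put
$$\tilde y^i=y^i+tb^i,\qquad\tilde x^k=(1-t)\sum_{i\le k}\alpha_{ki}\tilde y^i+t\tilde y^k .$$
The strict inequalities in (13) and (14) persist, and so do the exceptional equalities $x^m=y^m$. We now drop the tildes.

The columns are linearly independent. Hence, for any $\Theta>0$, there are vectors $w^k$ with
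$$\langle w^k,y^i\rangle=0\ \ (i\le k),\qquad\langle w^k,y^i\rangle=-\Theta\ \ (i>k).$$
Consider the finite set $\Gamma$ of all pairs $(x^k,w^k)$ and $(y^{k+1},d^k)$ with $k<N$. We have
$$\begin{aligned}
\langle w^j-w^m,x^j-x^m\rangle&\ge t\Theta&&(j<m),\\
\langle d^j-w^m,y^{j+1}-x^m\rangle&=\langle d^j,y^{j+1}-x^m\rangle&&(j<m),\\
\langle d^j-w^m,y^{j+1}-x^m\rangle&=\langle d^j,y^{j+1}-x^m\rangle+\Theta&&(j\ge m).
\end{aligned}$$
Take $\Theta$ large. Together with (13) and (14), these relations show that $\langle v-v',z-z'\rangle>0$ for all $(z,v),(z',v')\in\Gamma$ with $z\ne z'$. Thus $\{(z,v-\nu z):(z,v)\in\Gamma\}$ is monotone for some $\nu>0$.

By the Debrunner–Flor theorem, a finite monotone set has a maximal monotone extension with bounded range, and such an operator has full domain [3, Chapter 21]. Adding $\nu I$ to the extension gives an operator $A$ whose graph contains $\Gamma$.

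The vector $w^k$ certifies that $x^k$ solves the master problem. The inclusion $d^k\in A(y^{k+1})$ shows that $y^{k+1}$ solves the subproblem. Both solutions are unique by strong monotonicity. □

### 4.2 An exponential lower bound

**Theorem 3** *There are absolute constants $c_3,\varepsilon_0>0$ with the following property. For all $\varepsilon\in(0,\varepsilon_0]$, $\gamma>0$ and $D>0$, there exist a dimension $n$, a ball $S_g\subset\mathbb R^n$ of diameter $D$, a point $y^0\in S_g$, and a maximal and strongly monotone operator $F=A$ with full domain, such that the iterates of Algorithm 1 are uniquely determined and*
$$\|d^k\|>\varepsilon D\quad\text{for all }k\le\exp(c_3\varepsilon^{-2}).$$

The run has three stages. A slow spiral first creates a small high-dimensional cube inside the hull of the columns. Next, many points of this cube are moved in mutually orthogonal directions. Finally, the master problem visits exponentially many averages of the resulting columns. The last stage is modeled on the classical example for Kelley's method [18, Section 3.3.2].

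*Proof* We construct points of norm at most $\sqrt2$ that satisfy (13) and (14), with at least $\exp(c\,\varepsilon^{-2})$ steps, all of length at least $2\varepsilon$. Proposition 3, applied with the ball of radius 2, then gives the theorem after rescaling the points, the operator and $\varepsilon$.

Let $\ell$ be an even integer of order $\log(1/\varepsilon)$, to be fixed in Stage 3. All estimates below hold for sufficiently small $\varepsilon$.

*Stage 1.* Put $P=\ell^2$, $\lambda=1/P$, $\varrho=1-10\lambda$ and $r(i)=e^{-\lambda i^2}$. Since the Gaussian kernel is positive definite, there are unit vectors $\phi_0,\dots,\phi_P$ with $\langle\phi_i,\phi_j\rangle=r(i-j)$. Set
$$y^j=\varrho^j\phi_j\ \ (0\le j\le P),\qquad x^j=y^j\ \ (0\le j<P).$$
With $c_0=e^{-11}$, we have $\varrho^P\ge c_0$ and $\|d^j\|\ge10c_0\lambda$. Also $\sum_{i\in\mathbb Z}r(i)\le3\ell$. Direct computation gives

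$$\langle d^j,y^i\rangle=\varrho^{i+j}\big(r(j-i)-\varrho\,r(j+1-i)\big),\qquad\langle d^j,y^{j+1}\rangle=\varrho^{2j+1}(r(1)-\varrho), \tag{15}$$

and $r(1)-\varrho\ge9\lambda$.

For $i\ge2$,
$$\langle d^j,y^{j+i}\rangle=\varrho^{2j+i}r(i-1)\big(e^{-\lambda(2i-1)}-\varrho\big)<\langle d^j,y^{j+1}\rangle .$$
This proves (14) within the stage.

To prove (13), let $i=m-j\ge1$. We have
$$r(i+1)+r(i-1)=2r(1)r(i)\cosh(2\lambda i)\le2r(1)r(i)^{1-2\lambda}.$$
Using (15), the inequality $\varrho^{2j}+\varrho^{2m}\ge2\varrho^{j+m}$, and concavity of $t\mapsto t^{1-2\lambda}$, we obtain
$$\begin{aligned}
\langle d^j-d^m,y^{j+1}-y^{m+1}\rangle
&\ge2\varrho^{j+m+1}\big[r(1)(1-r(i)^{1-2\lambda})-\varrho(1-r(i))\big]\\
&\ge2\varrho^{j+m+1}(1-r(i))\big[(1-2\lambda)r(1)-\varrho\big]>0 .
\end{aligned}$$

We next estimate the steps against well-spread combinations of the columns. Note that
$$\sum_{i\in\mathbb Z}|r(i)-\varrho\,r(i+1)|\le2+30/\ell .$$
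For $|i|\le\ell^{3/2}$ we have $\varrho^{-i}\le e^{11/\sqrt\ell}$. For $\ell^{3/2}<|i|\le P$ we have $\varrho^{-i}\le1/c_0$ and $r(i),r(i+1)\le e^{-\ell/2}$. Hence (15) gives $\sum_{i=1}^P|\langle d^j,y^i\rangle|\le3\varrho^{2j}$. Define
$$\mathcal Z=\Big\{\sum_{i=1}^P\alpha_iy^i:\ 0\le\alpha_i\le2/P,\ \sum_i\alpha_i=1\Big\}.$$
Then

$$\langle d^j,y^{j+1}-z\rangle\ge\varrho^{2j}(9\varrho-6)\lambda\ge2c_0^2/\ell^2\quad\text{for all }z\in\mathcal Z,\ j<P. \tag{16}$$

*A nearly orthogonal family in $\mathcal Z$.* Let
$$\bar z=\frac1P\sum_{i=1}^Py^i,\qquad f_b=\frac1P\sum_{i=1}^{\ell}\big(y^{2b\ell+i}-y^{2b\ell+\ell+i}\big),\quad0\le b<\ell/2 .$$
Then $\bar z+\sum_bt_bf_b\in\mathcal Z$ whenever all $|t_b|\le1$.

For $1\le i\le\ell$ we have $r(i)\ge1/e$ and $r(i+\ell)\le r(i)/e$. Therefore
$$2/\ell\ge\|f_b\|\ge\langle f_b,\phi_{2b\ell}\rangle\ge c_0/(5\ell).$$
Thus $V=\sum_b\|f_b\|^2$ lies between $c/\ell$ and $2/\ell$. The Gram matrix of the columns has norm at most $3\ell$, so the Cauchy–Schwarz inequality gives

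$$\sum_b\langle f_b,v\rangle^2\le\frac{2\ell}{P^2}\sum_{i=1}^P\langle y^i,v\rangle^2\le\frac{6\|v\|^2}{\ell^2}\quad\text{for all }v. \tag{17}$$

Let $u=\sum_b\pm f_b$, with independent uniform signs. The mean of $\|u\|^2$ is $V$, and by (17) its variance is at most $12V/\ell^2$. So $V/2\le\|u\|^2\le2V$ with probability at least $1/2$. For a fixed $v$ with $\|v\|^2\le2V$, Hoeffding's inequality and (17) show that $|\langle u,v\rangle|>V/200$ has probability at most $2e^{-c\ell}$.

We can therefore select $M=\lfloor e^{c_4\ell}\rfloor$ such vectors one after another, with pairwise inner products at most $V/200$ in absolute value. Shrink each of them to the norm $s=\sqrt{V/2}$. This yields $u_1,\dots,u_M$ with $\bar z+u_a\in\mathcal Z$ and

$$c/\ell\le s^2\le1/\ell,\qquad|\langle u_a,u_{a'}\rangle|\le s^2/100\ \ (a\ne a'),\qquad|\langle u_a,y^j\rangle|\le3/\ell\ \ (j\le P). \tag{18}$$

*Stage 2.* Let $e_1,\dots,e_M$ be new orthonormal directions. Put $\theta=1-c_0^2/(7\ell)$, and let $Q$ be the least integer with $\theta^Q\le1/2$, so that $\theta^Q\ge1/4$. Define
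$$v_a=u_a-\frac s{10}e_a,\qquad z^{a,t}=\bar z+\theta^tu_a+(1-\theta^t)\frac s{10}e_a,\quad0\le t\le Q.$$
For each $a$ in turn, and for $t=0,\dots,Q-1$, take $z^{a,t}$ as the master solution and $z^{a,t+1}$ as the next column. The point $z^{a,0}$ belongs to $\mathcal Z$, and each later $z^{a,t}$ is the latest column. The step is $(1-\theta)\theta^tv_a$, of length at least $c\,\ell^{-3/2}$.

For two steps with the same $a$, conditions (13) and (14) are immediate, since $z^{a,t}-z^{a,t'}=(\theta^t-\theta^{t'})v_a$.

Consider now any point
$$z=\bar z+\sum_{a'}(t_{a'}u_{a'}+t'_{a'}e_{a'})$$
with nonnegative coefficients, $\sum_{a'}t_{a'}\le1$ and $t_a\le1/100$. By (18),

$$\langle v_a,z^{a,t}-z\rangle\ge s^2\Big(\frac14-\frac3{100}\Big)\ge\frac{s^2}5\quad\text{for }0\le t\le Q. \tag{19}$$

This proves (14) for steps with different values of $a$. Adding two instances of it, multiplied by the respective step coefficients, proves (13) for such steps.

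The projection of every $z^{a,t}$ onto the span of the $\phi_i$ lies in $\mathcal Z$. Hence (16) gives (14) between Stages 1 and 2. Moreover, (18) implies $\langle v_a,z^{a,t+1}-y^{j+1}\rangle\ge-7/\ell$ for $j<P$. So, between these stages, the left-hand side of (13) is at least
$$2c_0^2/\ell^2-7(1-\theta)/\ell=c_0^2/\ell^2>0 .$$

*Stage 3.* Put $\omega=(1-\theta^Q)s/10$, which lies in $[s/20,s/10]$, and let
$$K=\lfloor\omega^2/(16\varepsilon^2)\rfloor .$$
Choose $\ell$ as the least even integer with $e^{c_4\ell}\ge2\varepsilon^{-4}$. Then $K$ is of order $1/(\ell\varepsilon^2)$, and $M\ge K^2$.

A uniformly random $K$-subset of $\{1,\dots,M\}$ meets a fixed one in more than $K/4$ elements with probability at most
$$2^K(K/M)^{K/4}\le M^{-K/16}.$$
Hence there is a family of at least $M^{K/16}$ subsets $I$ of size $K$ whose pairwise intersections have size at most $K/4$. For each of them in turn, take as master solution, step and column
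$$x^I=\frac1K\sum_{a\in I}z^{a,Q},\qquad d^I=\frac\omega{2K}\sum_{a\in I}e_a,\qquad y^I=x^I-d^I .$$
We have $\|d^I\|=\omega/(2\sqrt K)\ge2\varepsilon$.

The components of $x^I$ and $y^I$ in the span of the $e_a$ are $2d^I$ and $d^I$, respectively. Thus, for $I\ne I'$,
$$\langle d^I-d^{I'},y^I-y^{I'}\rangle=\|d^I-d^{I'}\|^2>0,\qquad\langle d^I,y^I-x^{I'}\rangle\ge\tfrac12\|d^I\|^2>0 .$$
These are (13) and (14) within the stage.

Between Stages 1 and 3, condition (14) follows from (16). Condition (13) follows from (16) together with $\langle d^I,y^I-y^{j+1}\rangle=\|d^I\|^2$.

For $K\ge100$, estimate (19) applies to both $z=x^I$ and $z=y^I$. This gives (14) between Stages 2 and 3. Also $\langle d^I,y^I-z^{a,t+1}\rangle\ge-s^2/K$. So, between these stages, the left-hand side of (13) is at least
$$(1-\theta)s^2/20-s^2/K .$$
This is positive, because $K/\ell\to\infty$ as $\varepsilon\to0$.

All the hypotheses of Proposition 3 have now been verified. The steps of Stages 1 and 2 have length at least $c/\ell^2\ge2\varepsilon$. The number of steps in Stage 3 is at least $M^{K/16}\ge\exp(c\,\varepsilon^{-2})$. □

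### 4.3 Frozen skew-symmetric operators and inexact subproblems

Cocoercivity of the frozen part cannot be replaced by monotonicity and Lipschitz continuity. The example below is a smooth version of the "bigger number" game used in [20].

**Theorem 4** *For all $\gamma,L>0$ there is $\kappa>0$ with the following property. For every $N$, there exist a polytope $S_g$ in a Euclidean unit ball, a point $y^0\in S_g$, and a skew-symmetric matrix $J$ with $\|J\|\le L$ such that:*

1. *the iteration of Algorithm 1 with $A=0$ and $C(x)=Jx$ has uniquely determined iterates, and $\|d^k\|=\kappa$ for all $k<N$;*
2. *the same iterates form a run with $A(x)=Jx$ and $C=0$, in which each subproblem operator is perturbed by a vector $e^k$ with $\|e^k\|\le L\|d^k\|$.*

*Proof* Choose $a\in(0,\pi/2)$ with $\tan a\le\gamma L$ and $a/\pi$ irrational. Let $\chi$ be the fourfold convolution of the indicator function of $[-a/4,a/4]$. It is even, twice continuously differentiable, supported on $[-a,a]$, and nonincreasing on $[0,a]$. For integers $m\ge1$,
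$$\int\chi(t)\cos(mt)\,dt=\Big(\frac{2\sin(ma/4)}m\Big)^4>0 .$$

Let $\nu$ be the probability measure on $[-a,a]$ with density proportional to $-\chi'(t)\cot t$. This function is nonnegative and bounded. Regard the complex space $L^2(\nu)$ as a real Hilbert space. Put $y^k(t)=e^{\mathrm ikt}$, and let $J$ be multiplication by $-\mathrm i\tan(t)/\gamma$. Then $\|y^k\|=1$, the operator $J$ is skew-symmetric, and $\|J\|\le L$. Let $S_g=\operatorname{conv}\{y^0,\dots,y^N\}$.

For $m=k-j\ge1$, integration by parts shows that $\langle Jy^k,y^j\rangle$ is a positive multiple of
$$-\int\chi'(t)\sin(mt)\,dt=m\int\chi(t)\cos(mt)\,dt>0 .$$
Since $\langle Jy^k,y^k\rangle=0$, the point $y^k$ solves the $k$-th master problem. Any solution $x$ of that problem satisfies $0\le\langle Jx,y^k-x\rangle=-\langle Jy^k,x\rangle$, which forces $x=y^k$.

Next, $y^k-\gamma Jy^k=y^{k+1}/\cos t$. Hence, for every $j$,
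$$\langle y^k-\gamma Jy^k-y^{k+1},\,y^j-y^{k+1}\rangle=\int\Big(\frac1{\cos t}-1\Big)\big(\cos((j-k-1)t)-1\big)\,d\nu(t)\le0 .$$
So $y^{k+1}$ solves the subproblem for $k<N$. The step length $\kappa=\|1-e^{\mathrm it}\|_{L^2(\nu)}$ is positive and depends on neither $k$ nor $N$.

Restricting to the span of $y^0,\dots,y^N$ and compressing $J$ to it preserves all these inner products. This proves the first assertion. For the second, take $e^k=J(x^k-y^{k+1})$. □

The errors in the second assertion satisfy the relative-error rule (16) of [17] with tolerance $\gamma L$, which can be arbitrarily small.

The first assertion also covers the Jacobi and Newton–Jacobi approximations. Consider the zero-sum game with payoff $\langle u,Jv\rangle$ on $S_g\times S_g$. Its operator $F(u,v)=(Jv,Ju)$ has zero diagonal blocks, so both approximations freeze all of $F$. Starting from $(y^0,y^0)$, the iterates are $(y^k,y^k)$.

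## Concluding remarks

In [17], the proximal term serves to make the subproblems solvable and strongly monotone. We have shown that, with exact subproblems of the form in Algorithm 1, it also yields an iteration bound that is independent of the dimension. This remains true with a fixed number of coupling constraints and of aggregates that cause nonmonotonicity, under the boundedness assumptions of Theorem 2. By Theorem 4, variants that converge in each fixed dimension can nevertheless lack any such bound.

For maximal monotone problems without coupling constraints, the worst-case length of the best of the first $k$ steps is of order between $D/\sqrt{\log k}$ and $D\sqrt{\log\log k/\log k}$. A polynomial dimension-free guarantee for this class therefore requires changing the method, for example by stabilizing the master problem.

Three questions remain open: whether the logarithm in Theorem 1 is necessary, what the correct exponent is in Theorem 2, and whether full Newton approximations admit a comparable bound.
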